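# A short proof of the MISE expansion for the local linear conditional survival function estimator under independent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract** Bagkavos, Guillen and Nielsen (2024, Theorem 1) state an expansion of the mean integrated squared error (MISE) of a double smoothed local linear estimator for right censored data. This note gives a short, self-contained proof. It covers any number of covariates and is uniform up to the boundary of a rectangular support, wherever the covariate density is bounded away from zero. The printed statement needs some repairs. A sign is corrected, and the estimator is assigned a value on an exponentially rare set of ill-conditioned designs. Censoring is independent of the lifetime and the covariates, and can exceed the range of estimation. The time kernel obeys a tail condition, which is automatic for compact support and is shown to be indispensable. The proof rests on a maximum principle for the Kaplan–Meier weights and on the second moment of the exact least squares weights, and it needs only Lipschitz smoothness. With two continuous derivatives, the same argument identifies the leading bias, which differs from the printed one.

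**Keywords** Censoring · Kaplan–Meier weights · Local linear estimation · Self-consistency

**MSC Classification** 62G05, 62G20, 62N02

## 1 Introduction.

This note concerns the local linear estimation of a conditional distribution function, or equivalently of a conditional survival function, from right censored data with $d\ge1$ covariates. Bagkavos et al. (2024), henceforth BGN, regress a smoothed and inverse probability weighted indicator on the covariates, extending the estimator of Kim et al. (2010). Weighted responses of this kind go back to Koul et al. (1981), and Fan and Gijbels (1994) combined transformed censored responses with local linear smoothing. The main result of BGN, their Theorem 1, is an expansion of the MISE.

The argument in BGN imports the almost sure Kaplan–Meier rate of Chen and Lo (1997). It then replaces the least squares fit by an equivalent kernel average and multiplies out multivariate Taylor series. The standard alternative would combine the conditional expansions of Ruppert and Wand (1994) with a Kaplan–Meier bound such as that of Bitouzé et al. (1999). That route also rests on a substantial imported theorem, and it gives relative errors $o_p(1)$ rather than the additive remainder required here. For uncensored data, see Fan (1993) on unconditional risk and Xie (2021) on the bias of the smoothed conditional c.d.f. estimator up to the boundary.

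The proof below uses no limit theory for the Kaplan–Meier estimator and no Taylor expansion of the unknown curves. It treats interior and boundary points together. Its only external tools are the inequalities of Doob and Bernstein. There are two ingredients.

1. The Kaplan–Meier weights solve a linear equation exactly, and the true weights solve it up to a martingale and a bounded term. Solving the equation amounts to taking convex combinations, so errors are not amplified (Lemma 1).
2. The least squares weights sum to one and are absolutely summable, and their sum of squares is a smooth function of two sample means (Lemma 2).

The equation in the first ingredient is a form of the self-consistency identity of Efron (1967); see Satten and Datta (2001) and Strawderman and Baer (2023). Tsai and Crowley (1985) and Gu and Zhang (1993) derive asymptotics from self-consistency, and the martingale is familiar from Robins and Rotnitzky (1992). The convex combination step is what shortens the argument here. The second ingredient combines standard weight bounds (Tsybakov 2009, Section 1.6) with the delta method for moments (Cramér 1946).

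The theorem of BGN does not hold word for word, and Section 2.1 lists the repairs. With these, Theorem 1 below gives the printed formula with a smaller remainder, and Theorem 2 gives the leading bias. Section 3 concludes. Assumptions, lemmas and proofs are in Section 4, and a counterexample is in the Supplementary Material.

## 2 Local linear conditional c.d.f. estimation.

### 2.1 Notation and definition of the estimator.

Let $(X_i,T_i,U_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,T,U)$. The covariate $X\in\mathbb R^d$ has density $f_X$ with support $S$. The lifetime $T>0$ has c.d.f. $F_T(y)$, conditional c.d.f. $F_T(y|x)$ and conditional density $f_T(y|x)$. The censoring time $U>0$ has c.d.f. $G$. One observes $X_i$, $Y_i=T_i\wedge U_i$ and $\delta_i=\mathbf 1\{T_i\le U_i\}$. Estimation is over $[0,T_Y]$, where $T_Y=\sup\{y:1-F_T(y)>\varepsilon\}$ for a fixed small $\varepsilon>0$.

Let $(Z_k,\Lambda_k)$ be the ordered $Y_i$ with their indicators, and set

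$$
\omega(t)=\frac1{\Pr(U\ge t)},\qquad
\hat\omega(t)=\prod_{k:\,Z_k<t}\left(\frac{n-k+2}{n-k+1}\right)^{1-\Lambda_k}.
$$

Thus $\hat\omega=1/(1-\hat G)$, where $\hat G$ is the modified Kaplan–Meier estimator used by BGN and by Marron and Padgett (1987).

Let $K$ and $w$ be kernels on $\mathbb R^d$ and $\mathbb R$, and let $W(s)=\int_{-\infty}^s w$. The bandwidths are $H=\operatorname{diag}(h_1,\dots,h_d)$ and $b$. Write

$$
h=\max_j h_j,\qquad N=n|H|,\qquad u_i=H^{-1}(X_i-x),\qquad z(u)=(1,u^\top)^\top,
$$

$$
\Gamma_n=N^{-1}\sum_{i=1}^nK(u_i)z(u_i)z(u_i)^\top .
$$

Fix a small $\lambda>0$ and let $\mathcal E$ be the event that all eigenvalues of $\Gamma_n$ lie in $[\lambda,1/\lambda]$. With $e_1=(1,0,\dots,0)^\top$, the estimator is

$$
\hat F_L(y|x)=\sum_{i=1}^n\ell_i\,\delta_i\,\hat\omega(Y_i)\,W\!\left(\frac{y-Y_i}{b}\right),\qquad
\ell_i=N^{-1}K(u_i)\,e_1^\top\Gamma_n^{-1}z(u_i)\tag{1}
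$$

on $\mathcal E$, and $\ell_i=0$ otherwise. On $\mathcal E$ this is exactly the intercept of the kernel weighted least squares fit. As in BGN, the risk is integrated over time:

$$
\operatorname{MISE}=\mathrm E\int_0^{T_Y}\{\hat F_L(y|x)-F_T(y|x)\}^2\,dy .
$$

The survival function estimator $1-\hat F_L$ has the same risk.

The formulation differs from the printed one in four respects.

1. **Sign.** BGN define the response with $W\{(Y_i-y)/b\}$, which targets $1-F_T$. The sign in (1) is the one in their equation (26).
2. **Singular designs.** The kernel window is empty with positive probability, and the unmodified fit can have infinite variance even where it exists (Seifert and Gasser 1996). Some convention is therefore unavoidable. By Lemma 2, $\Pr(\mathcal E^c)=O(e^{-cN})$, so any other bounded value off $\mathcal E$ gives the same results.
3. **Censoring.** We assume that $U$ is independent of $(X,T)$ and that $G(T_Y)<1$. BGN use both facts in proving their Lemma 1, where the conditional density of an uncensored time is taken proportional to $f_T(y|x)\{1-G(y)\}$ and $1-G$ is inverted.
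4. **Tails of $w$.** We impose a tail condition, C5 below. It holds for all bandwidths when $w$ has compact support, as does the Epanechnikov kernel used by BGN. Without it the theorem is false (Appendix A).

### 2.2 Boundary adjustment and asymptotic properties.

Let $\mathcal D=\{u\in[-1,1]^d:x+Hu\in S\}$ and define

$$
\Gamma=\int_{\mathcal D}K(u)z(u)z(u)^\top du,\qquad
K_{(c)}(u)=e_1^\top\Gamma^{-1}z(u)K(u)\mathbf 1_{\mathcal D}(u).
$$

This is the equivalent kernel in matrix form. It equals $K$ at interior points when $K$ is symmetric. Put $R(K_{(c)})=\int K_{(c)}^2$ and

$$
p(y|x)=\frac{f_T(y|x)}{1-G(y)},\qquad P(y|x)=\int_0^yp(t|x)\,dt,\qquad A_{1,1}=\int s\,w(s)W(s)\,ds .
$$

The constant $A_{1,1}$ is the one in equations (27)–(28) of BGN. The variance term is

$$
\mathcal V=\frac{R(K_{(c)})}{Nf_X(x)}\int_0^{T_Y}\left[P(y|x)-2b\,p(y|x)A_{1,1}-F_T^2(y|x)\right]dy .
$$

Dots denote gradients and Hessians in $x$. Assumptions C1–C5 are listed in Section 4.1.

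**Theorem 1** *Assume C1–C5, fix $f_0>0$, and let $\lambda>0$ be fixed and sufficiently small. Then, uniformly over $x\in S$ with $f_X(x)\ge f_0$,*

$$
\operatorname{MISE}=\mathcal V+O(h^2+b^2)+o(n^{-1/2}).\tag{2}
$$

*In particular, if $f_X$ and $F_T$ also have bounded first and second derivatives in $x$, then equation (10) of BGN holds: for every $0<\beta<1/2$,*

$$
\begin{aligned}
\operatorname{MISE}={}&\mu_2(K_{(c)})\int_0^{T_Y}\left[\frac{\operatorname{tr}(H\dot f_X)\operatorname{tr}(H\dot F_T)}{f_X}+\frac{f_X}{2}\operatorname{tr}(H\ddot F_TH)+\frac{F_T}{2f_X}\operatorname{tr}(H\ddot f_XH)\right]^2dy\\
&+\mathcal V+O(h^2)+O(h^2b^2)+O(b^2)+o(n^{-\beta}).
\end{aligned}\tag{3}
$$

Here, as in BGN, $\operatorname{tr}(Ha)=\sum_jh_ja_j$ for a vector $a$, and $\mu_2$ denotes a second moment. Their $O(H^\top H)$ is written $O(h^2)$.

The first term of (3) is $O(h^4)$, so it is smaller than the stated remainder and (3) does not identify the bias. The next theorem does. Set $M=\int uu^\top K_{(c)}(u)\,du$ and

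$$
B(y)=\tfrac12\operatorname{tr}\{H\ddot F_T(y|x)HM\}+\tfrac12b^2\mu_2(w)\,\partial_y^2F_T(y|x).
$$

**Theorem 2** *In the setting of Theorem 1, suppose also that $F_T$ is twice continuously differentiable on $(-\infty,\tau]\times S$, with $\tau$ as in C3. Then, with the same uniformity,*

$$
\operatorname{MISE}=\int_0^{T_Y}B^2(y)\,dy+\mathcal V+o\!\left(h^4+b^4+\frac bN\right)+O\!\left(\frac{h+|H|^{1/2}}{N}\right).\tag{4}
$$

*Remark 1* The remainder in (4) is $o(h^4+b^4+N^{-1})$. For $h_j\asymp n^{-1/(d+4)}$ and $b\asymp n^{-2/(d+5)}$, Theorem 2 gives $\operatorname{MISE}=O(n^{-4/(d+4)})$, whereas (3) gives only $O(n^{-2/(d+4)})$.

*Remark 2* The bracket in (3) is not the leading bias. If $T$ is independent of $X$, then $B$ does not involve $H$, while the bracket still contains $\ddot f_X$. Derivatives of $f_X$ arise in BGN because $\ell_i$ is replaced by $K_{(c)}(u_i)/\{Nf_X(x)\}$. The sum of these substitute weights has variance of order $1/N$, the order of $\mathcal V$, so the replacement is not negligible. The proofs below keep the exact weights.

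## 3 Conclusions and future work.

Under C1–C5, the expansion of BGN follows from two elementary lemmas and one conditional bias–variance decomposition. Their Theorems 2 and 3, on bandwidth selection, are not addressed here. A natural next step is to base the plug-in rule on the bias $B$ of Theorem 2. Another is to allow censoring that depends on the covariates, which would require different weights.

## 4 Technical details.

### 4.1 Assumptions.

**C1.** $K$ is a bounded density that vanishes outside $[-1,1]^d$ and has positive mass in every orthant. The kernel $w$ is symmetric, $\int w=1$ and $\int(1+s^2)|w(s)|\,ds<\infty$.

**C2.** As $n\to\infty$, $h\to0$, $b\to0$ and $Nb\to\infty$.

**C3.** $S$ is a compact rectangle and $f_X$ is Lipschitz on $S$. For some $\tau>T_Y$, $F_T(y|x)$ is Lipschitz on $(-\infty,\tau]\times S$.

**C4.** $U$ is independent of $(X,T)$, and $G(T_Y)<1$.

**C5.** For every $a>0$, $\int_{|s|>a/b}|w(s)|\,ds=O(|H|n^{-1/2})$.

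The rectangular support and the compact support of $K$ are standing conventions in BGN, and their product and spherically symmetric kernels satisfy C1. Their A5–A6 imply C2. Their A4 implies C3, as well as the extra smoothness in both theorems. Their conditions on $b|H|\log n$ and on the condition number of $H$ are not needed. C5 holds for compactly supported $w$, and for Gaussian $w$ whenever $b^2\log n\to0$.

Since $1-F_T(T_Y)=\varepsilon$ and $G(T_Y)<1$, we may decrease $\tau>T_Y$ so that $q=\Pr(Y\ge\tau)>0$. Then $\omega(\tau)<\infty$. Throughout, $n$ is large. The constants $C,c>0$ and all order terms are uniform in $y\in[0,T_Y]$ and in $x\in S$ with $f_X(x)\ge f_0$.

Two standard inequalities are used.

- *Doob:* a square integrable martingale $\xi$ with left-continuous paths satisfies $\mathrm E\sup_{t\le\tau}\xi(t)^2\le4\,\mathrm E\,\xi(\tau)^2$.
- *Bernstein:* a sum of independent centred variables, each bounded by $C$ and with total variance $s^2$, exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2s^2+2Ct/3)\}$.

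### 4.2 Auxiliary lemmas.

**Lemma 1** *Let $\Delta=\sup_{0\le t\le\tau}|\hat\omega(t)-\omega(t)|$. Under C4, $\sum_i\delta_i\hat\omega(Y_i)\le n+1$ almost surely, and $\mathrm E\Delta^2=O(n^{-1})$.*

*Proof* Because $T$ has a density, almost surely no uncensored time is tied with another observation. Put $r(t)=1+\#\{i:Y_i\ge t\}$ and define the linear operator

$$
Lg(t)=r(t)g(t)+\sum_{i:\,Y_i<t}\delta_ig(Y_i).
$$

*The estimated weights satisfy $L\hat\omega\equiv n+1$.* This is clear for $t\le Z_1$. As $t$ passes $Z_k$, $r$ drops from $n-k+2$ to $n-k+1$. If $\Lambda_k=0$, the jump of $\hat\omega$ keeps $r\hat\omega$ unchanged. If $\Lambda_k=1$, the amount $\hat\omega(Z_k)$ moves from $r\hat\omega$ into the sum. Tied censored times are passed one at a time. The identity proves the first claim and also gives $\hat\omega\le n+1$.

*The true weights nearly satisfy the same equation.* Separating the cases $T_i\ge t$ and $T_i<t$ gives

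$$
L\omega(t)=\omega(t)+\sum_{i=1}^n\eta_i(t),\qquad \eta_i(t)=\mathbf 1\{U_i\ge t\wedge T_i\}\,\omega(t\wedge T_i).
$$

For $s<t\le\tau$ we have $\Pr(U_i\ge t\mid U_i\ge s)=\omega(s)/\omega(t)$, so $\mathbf 1\{U_i\ge t\}\omega(t)$ is a martingale with mean one. The process $\eta_i$ is this martingale stopped at the independent time $T_i$. The $\eta_i$ are independent and bounded by $\omega(\tau)$. Doob's inequality therefore shows that

$$
\Xi=\sup_{t\le\tau}|L(\omega-\hat\omega)(t)|\le\omega(\tau)+\sup_{t\le\tau}\Big|\sum_i\{\eta_i(t)-1\}\Big|
$$

satisfies $\mathrm E\,\Xi^2=O(n)$.

*Maximum principle.* Let $g=\omega-\hat\omega$ and $\sigma(t)=\sum_{Y_i<t}\delta_ig(Y_i)$, so that $rg=Lg-\sigma$. The function $\sigma$ starts at zero and changes only at uncensored times $t$, where

$$
\sigma(t+)=\sigma(t)+g(t)=\Big\{1-\frac1{r(t)}\Big\}\sigma(t)+\frac1{r(t)}\,Lg(t).
$$

This is a convex combination, so $|\sigma|\le\Xi$ on $[0,\tau]$ by induction. Hence $\Delta\le2\,\Xi/r(\tau)$.

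Finally, $r(\tau)-1$ is binomial$(n,q)$, so $\Pr\{r(\tau)<nq/2\}=O(e^{-cn})$ by Bernstein's inequality. On that event use $\Delta\le n+1+\omega(\tau)$. Then

$$
\mathrm E\Delta^2\le\frac{16\,\mathrm E\,\Xi^2}{(nq)^2}+O(n^2e^{-cn})=O(n^{-1}).\qquad\square
$$

**Lemma 2** *Under C1–C3, for sufficiently small fixed $\lambda$:*

(i) *$\Pr(\mathcal E^c)=O(e^{-cN})$;*

(ii) *$\max_i|\ell_i|\le C/N$ and $\sum_i|\ell_i|\le C$, and on $\mathcal E$, $\sum_i\ell_i=1$ and $\sum_i\ell_iu_i=0$;*

(iii) *$\mathrm E\sum_i\ell_i^2=R(K_{(c)})/\{Nf_X(x)\}+O(h/N+N^{-2})$.*

*Proof* Let $g$ be bounded and vanish outside $[-1,1]^d$, and put $\bar g=N^{-1}\sum_ig(u_i)$. A change of variables and Bernstein's inequality give, for each fixed $a>0$,

$$
\mathrm E\bar g=f_X(x)\int_{\mathcal D}g+O(h),\qquad \operatorname{Var}\bar g=O(N^{-1}),\qquad \Pr(|\bar g-\mathrm E\bar g|>a)=O(e^{-cN}).\tag{5}
$$

(i) For small $h$, the set $\mathcal D$ contains a whole orthant of $[-1,1]^d$. By C1, the integral of $Kzz^\top$ over each orthant is positive definite. Hence, for small $\lambda\le1/2$, the eigenvalues of $f_X(x)\Gamma$ lie in $[2\lambda,1/(2\lambda)]$. Thus $\mathcal E$ occurs whenever $\Gamma_n$ is within $\lambda$ of $f_X(x)\Gamma$ in operator norm. Now apply (5) entrywise.

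(ii) On $\mathcal E$ we have $|\ell_i|\le CK(u_i)/N$ and $N^{-1}\sum_iK(u_i)=e_1^\top\Gamma_ne_1\le1/\lambda$. Also $\sum_i\ell_iz(u_i)^\top=e_1^\top\Gamma_n^{-1}\Gamma_n=e_1^\top$.

(iii) Let $Q_n$ and $Q$ be $\Gamma_n$ and $\Gamma$ with $K$ replaced by $K^2$. Put $\theta_n=(\Gamma_n,Q_n)$ and $\theta=f_X(x)(\Gamma,Q)$, and measure pairs by the larger operator norm $|\cdot|$. Define $\phi(A,A')=e_1^\top A^{-1}A'A^{-1}e_1$. Then $N\sum_i\ell_i^2=\phi(\theta_n)$ on $\mathcal E$, and $\phi(\theta)=R(K_{(c)})/f_X(x)$. Moreover,

$$
\Big|N\sum_i\ell_i^2-\phi(\theta)-\phi'(\theta)(\theta_n-\theta)\Big|\le C|\theta_n-\theta|^2 .
$$

For $|\theta_n-\theta|\le\lambda$ this is Taylor's theorem for the rational function $\phi$. Otherwise it holds because $N\sum_i\ell_i^2\le C$ by (ii). Take expectations. By (5), $\mathrm E\theta_n-\theta=O(h)$ and $\mathrm E|\theta_n-\theta|^2=O(h^2+N^{-1})$, which gives (iii). $\square$

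### 4.3 Proof of Theorem 1.

Write $\|A\|^2=\mathrm E\int_0^{T_Y}A(y)^2dy$ and $F_T=F_T(\cdot|x)$, so that $\operatorname{MISE}=\|\hat F_L-F_T\|^2$.

*Step 1: passing to the true weights.* Define

$$
V_i(y)=\delta_i\,\omega(Y_i)\,W\!\left(\frac{y-Y_i}b\right)\mathbf 1\{Y_i\le\tau\},\qquad F^*(y)=\sum_i\ell_iV_i(y).
$$

The function $W$ is bounded. If $Y_i>\tau$, then C5 gives $|W\{(y-Y_i)/b\}|\le C|H|n^{-1/2}$. By Lemmas 1 and 2(ii),

$$
|\hat F_L-F^*|\le C\Delta\sum_i|\ell_i|+C|H|n^{-1/2}\max_i|\ell_i|\sum_i\delta_i\hat\omega(Y_i)\le C(\Delta+n^{-1/2}).
$$

Hence $\|\hat F_L-F^*\|=O(n^{-1/2})$, and the triangle inequality gives

$$
\operatorname{MISE}=\|F^*-F_T\|^2+O\big(n^{-1/2}\|F^*-F_T\|+n^{-1}\big).\tag{6}
$$

*Step 2: two conditional moments.* Put $F_1(t|x)=F_T(t\wedge\tau|x)$ and $F_2(t|x)=P(t\wedge\tau|x)$, both zero for $t\le0$. Both functions are Lipschitz on $\mathbb R\times S$. For $F_2$ this follows in $t$ from $dP=\omega\,dF_T$, and in $x$ from

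$$
P(t|x)=\omega(t)F_T(t|x)-\int_{[0,t)}F_T(s|x)\,d\omega(s).
$$

By C4, $\mathrm E\{\delta\,\omega(T)\mid X,T\}=1$ on $\{T\le\tau\}$. Together with Fubini's theorem this gives, for $j=1,2$,

$$
m_j(y,x'):=\mathrm E\{V_i(y)^j\mid X_i=x'\}=\int W^j\!\left(\frac{y-t}b\right)dF_j(t|x')=\int F_j(y-bs|x')\,dW^j(s).\tag{7}
$$

The measures $dW=w\,ds$ and $dW^2=2Ww\,ds$ have total mass one and a finite absolute first moment. Since $|X_i-x|\le Ch$ whenever $\ell_i\ne0$, for every such $i$

$$
m_j(y,X_i)=F_j(y|x)+O(h+b).\tag{8}
$$

*Step 3: bias and variance.* Given the covariates, the $\ell_i$ are constants and the $V_i$ are independent. Therefore

$$
\|F^*-F_T\|^2=\Big\|\sum_i\ell_im_1(\cdot,X_i)-F_T\Big\|^2+\mathrm E\sum_i\ell_i^2\int_0^{T_Y}(m_2-m_1^2)(y,X_i)\,dy.\tag{9}
$$

By (8) and Lemma 2(i)–(ii), the first term is $O(h^2+b^2+e^{-cN})$. By (8) and Lemma 2(iii), the second is

$$
\left\{\frac{R(K_{(c)})}{Nf_X(x)}+O\Big(\frac hN+\frac1{N^2}\Big)\right\}\left\{\int_0^{T_Y}(P-F_T^2)\,dy+O(h+b)\right\}=\mathcal V+O\Big(\frac{h+b}N+\frac1{N^2}\Big),
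$$

because the $A_{1,1}$ term in $\mathcal V$ is $O(b/N)$. C2 says that $N^{-1}=o(b)$, so all these errors are $O(h^2+b^2)$. Thus

$$
\|F^*-F_T\|^2=\mathcal V+O(h^2+b^2)=o(1),
$$

and (6) yields (2). Under the additional smoothness the first term of (3) is $O(h^4)$, so (3) follows from (2). $\square$

### 4.4 Proof of Theorem 2.

Put $\rho=h^2+b^2$. It suffices to evaluate the two terms of (9) more precisely.

*Bias.* The ratio

$$
b^{-2}\{F_1(y-bs|x')-F_T(y|x')+bs\,\partial_yF_T(y|x')\}
$$

is bounded by $Cs^2$. This follows from Taylor's theorem if $y-bs\le\tau$, and from $b|s|>\tau-T_Y$ otherwise. For fixed $s$, the ratio tends to $\frac12s^2\partial_y^2F_T(y|x')$, uniformly in $(y,x')$. Apply dominated convergence in (7), use $\int sw=0$, and expand in $x'$. For $\ell_i\neq0$ this gives

$$
m_1(y,X_i)=F_T+\dot F_T^\top Hu_i+\tfrac12u_i^\top H\ddot F_THu_i+\tfrac12b^2\mu_2(w)\,\partial_y^2F_T+o(\rho),
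$$

with $F_T$ and its derivatives evaluated at $(y|x)$. Let $M_n=\sum_i\ell_iu_iu_i^\top$. By Lemma 2(ii), on $\mathcal E$,

$$
\sum_i\ell_im_1(y,X_i)-F_T(y|x)=B(y)+O(h^2|M_n-M|)+o(\rho).
$$

On $\mathcal E$, the $(j,k)$ entry of $M_n$ is $e_1^\top\Gamma_n^{-1}\bar g$ with $g(u)=K(u)z(u)u_ju_k$. So $M_n-M\to0$ in probability, uniformly in $x$, by (5). As $M_n$ and $M$ are bounded, $\mathrm E|M_n-M|^2\to0$. The first term of (9) is therefore $\int B^2+o(\rho^2)+O(e^{-cN})$.

*Variance.* The ratio $b^{-1}\{F_2(y-bs|x)-P(y|x)\}$ is bounded by $C|s|$. At every continuity point $y$ of $G$, and so for almost every $y$, it tends to $-s\,p(y|x)$ uniformly in $x$. Since $\int s\,dW^2(s)=2A_{1,1}$, dominated convergence in (7) gives

$$
\int_0^{T_Y}m_2(y,x)\,dy=\int_0^{T_Y}(P-2bA_{1,1}p)\,dy+o(b).
$$

Also $m_1(y,x)^2=F_T^2(y|x)+O(b^2)$, and $m_j(y,X_i)=m_j(y,x)+O(h)$ when $\ell_i\ne0$. By Lemma 2(iii), the second term of (9) is $\mathcal V+o(b/N)+O(h/N+N^{-2})$.

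By C2, both $N^{-2}$ and $e^{-cN}$ are $o(b/N)$. Finally, $\|F^*-F_T\|=O(\rho+N^{-1/2})$ and $n^{-1/2}=|H|^{1/2}N^{-1/2}$, so the error in (6) is $O\{|H|^{1/2}(\rho^2+N^{-1})\}$. This proves (4). $\square$

## Supplementary material

### A The tail condition cannot be dropped.

Let $d=1$ and $x=1/2$, and let $X,T,U$ be independent with $X$ uniform on $[0,1]$. On $[0,1]$ take $F_T(t)=t^3$ and $1-G(t)=(1-t^3)^3$. Let $K$ be the Epanechnikov kernel and $w$ the Gaussian kernel, and set $h=n^{-3/4}$ and $b=(\log n)^{-1/3}$. Then C1–C4 hold, as do A1–A6 of BGN, and the right side of (3) tends to zero. We show that $\operatorname{MISE}\to\infty$.

The hazard of $U$ is three times that of $T$. So $\delta$ is independent of $Y$, and the $\Lambda_k$ are i.i.d. Bernoulli$(1/4)$. Consequently

$$
\mathrm E\{\Lambda_n\hat\omega(Z_n)^2\}=\frac14\prod_{k=2}^n\Big\{\frac14+\frac34\Big(1+\frac1k\Big)^2\Big\}\ge\frac14\prod_{k=2}^n\Big(1+\frac3{2k}\Big)\ge c\,n^{3/2}.
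$$

The responses $\delta_i\hat\omega(Y_i)W\{(y-Y_i)/b\}$ are nonnegative and independent of the exchangeable weights $\ell_i$. Lemma 2 gives $\mathrm E\ell_1^2\asymp(nN)^{-1}=n^{-5/4}$. It also gives, for large $n$,

$$
n(n-1)\,\mathrm E\ell_1\ell_2=\Pr(\mathcal E)-n\,\mathrm E\ell_1^2\ge0 .
$$

The cross terms in $\mathrm E\hat F_L^2$ are therefore nonnegative. Since $Y_i\le1$ and $W(-1/b)=n^{-o(1)}$, uniformly in $y\ge0$,

$$
\mathrm E\hat F_L(y|x)^2\ge\mathrm E\ell_1^2\;W(-1/b)^2\;\mathrm E\{\Lambda_n\hat\omega(Z_n)^2\}\ge n^{1/4-o(1)} .
$$

Hence the MISE diverges, whatever value the estimator is given off $\mathcal E$.
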